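# The Best Constant in the Large Deviation Bound for Kolmogorov–Smirnov Statistics of Weighted Samples

Claude

*Autonomous unpublished manuscript*

Attach fixed nonnegative weights to an i.i.d. sample from a continuous distribution. Let $D^+$ be the resulting one-sided Kolmogorov–Smirnov statistic and $I$ its exact large deviation exponent. We prove that

$$P(D^+\ge \zeta)\le \sqrt2\,e^{-I(\zeta)},$$

and that no smaller constant serves for all weights. The bound extends to convex boundaries, and to nonnegative random weights that are independent of each other and of the sample.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a continuous distribution function $F$, and let $w_1,\dots,w_n\ge0$ be fixed. The one-sided Kolmogorov–Smirnov statistics of the weighted sample are

$$D^+=\sup_x\sum_j w_j\big(1\{X_j\le x\}-F(x)\big),\qquad D^-=\sup_x\sum_j w_j\big(F(x)-1\{X_j\le x\}\big).$$

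At a single point $x$ with $F(x)=t$, Chernoff's inequality shows that the first sum reaches $\zeta$ with probability at most $e^{-I_t(\zeta)}$, where

$$I_t(\zeta)=\sup_{\lambda\ge0}\Big\{\lambda\zeta-\sum_j\big[\log(1-t+te^{\lambda w_j})-\lambda w_jt\big]\Big\}.$$

Put $I(\zeta)=\inf_{0\le t\le1}I_t(\zeta)$. This is the exact large deviation exponent of $D^+$, in the sense of Remark (i) below. We ask what it costs to pass from the least favorable single point to the supremum over all points, when nothing is assumed about the relative sizes of the weights.

**Theorem 1.** *For all $n$, all $w_1,\dots,w_n\ge0$ and all $\zeta>0$,*

$$P(D^+\ge\zeta)=P(D^-\ge\zeta)\le\sqrt2\,e^{-I(\zeta)}.$$

*The constant $\sqrt2$ cannot be lowered, even if the weights are required to take only two values.*

The upper bound is a case of a more general inequality. Let $U_1,\dots,U_n$ be uniform on $(0,1)$ and let $W_1,\dots,W_n$ be nonnegative random variables, all $2n$ variables being independent. The $W_j$ may have different distributions. Put

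$$Y(t)=\sum_jW_j1\{U_j\le t\},\qquad \Lambda=\{\lambda\ge0:\ Ee^{\lambda W_j}<\infty\text{ for all }j\}.$$

**Theorem 2.** *If $f$ is a continuous convex function on a closed interval $J\subset[0,1]$, then*

$$P\{Y(t)\ge f(t)\text{ for some }t\in J\}\le\sqrt2\,\sup_{t\in J}\,\inf_{\lambda\in\Lambda}Ee^{\lambda(Y(t)-f(t))}.$$

For equal weights $w_j=1/n$, Dvoretzky, Kiefer and Wolfowitz (1956) obtained the bound $Ce^{-2n\zeta^2}$ with $C$ unspecified. Hu (1985), using a method of Siegmund (1982), obtained $C=2\sqrt2$. In his Remarks (iv) and (vi) he noted that his proof gives the stronger bound which in our notation is $2\sqrt2e^{-I(\zeta)}$, and that one of its steps may waste a factor of two. Those remarks prompted our question. Massart (1990) reached $C=1$ when $e^{-2n\zeta^2}\le1/2$. Reeve (2024) removed this restriction, and proved the bound with constant 1 and the exact exponent, on subintervals as well as on the whole line.

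Thus Theorem 1 adds nothing when the weights are equal. It shows that for unequal weights Reeve's constant fails, and that the best constant is exactly half of Hu's. Hu's argument uses the random walk representation of uniform order statistics, and Reeve's uses a martingale that is a function of the unweighted count. Neither applies directly to unequal weights.

The finite-sample bounds known to us for unequal weights do not have the exact exponent. Marcus and Zinn (1984) gave a sub-Gaussian bound, which also covers signed weights and observations with different distributions. The inequalities of Bousquet (2002) and Klein and Rio (2005) control the deviation of a supremum from its expectation, which must be estimated separately. Pournaderi (2026) takes that route for importance weights, which depend on the observations and are not covered here.

## 2. Proofs of the main results

We begin with Theorem 2. A ladder decomposition and an exponential change of measure will reduce it to an inequality for sums of exponential variables. Throughout, $V_0,V_1,\dots$ are independent standard exponential variables, and $y_+=\max(y,0)$.

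The function

$$\log Ee^{\lambda(Y(t)-f(t))}=\sum_j\log\big(1+t(Ee^{\lambda W_j}-1)\big)-\lambda f(t)$$

is continuous and concave in $t\in J$, and continuous and convex in $\lambda\in\Lambda$. Since $J$ is compact, the minimax theorem of Sion (1958) allows us to interchange the supremum and infimum in Theorem 2. It therefore suffices to treat a fixed positive $\lambda\in\Lambda$, and by rescaling we take $\lambda=1$. We discard weights that vanish almost surely, the theorem being trivial if none remain. Put

$$a_j=Ee^{W_j}-1\in(0,\infty),\qquad K(t)=\sum_j\log(1+a_jt).$$

Let $t_0$ maximize $K-f$ on $J$. We may assume $f(t_0)>K(t_0)$, since otherwise the bound exceeds 1. Set

$$\kappa=K'(t_0)>0,\qquad b=f(t_0)-\kappa t_0,\qquad M(t)=e^{-b-\kappa t}\prod_j(1+a_jt).$$

Concavity of $K$ gives $b>K(t_0)-t_0K'(t_0)\ge0$. For $t\in J$ and $0<\epsilon<1$, the convexity of $f$ and the choice of $t_0$ give

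$$f(t)-f(t_0)\ge\frac{f(t_0+\epsilon(t-t_0))-f(t_0)}{\epsilon}\ge\frac{K(t_0+\epsilon(t-t_0))-K(t_0)}{\epsilon}.$$

Letting $\epsilon\to0$ shows that $f(t)\ge b+\kappa t$ on $J$. Also $M(t_0)=\max_Je^{K-f}$. Hence it is enough to prove, for every $b>0$, that

$$p:=P\{Y(t)>b+\kappa t\text{ for some }t\in[0,1]\}\le\sqrt2\,M(t_0).\tag{1}$$

The non-strict inequality in the event of Theorem 2 is recovered by approaching $b$ from below.

We shall use the following form of the product rule twice. Suppose that under $P_s$ the variables $Z_1,\dots,Z_n$ are independent and nonnegative, with laws differentiable in $s$ in total variation. Write $Z=\sum_jZ_j$, $Z^{(j)}=Z-Z_j$ and $\nu_j(v)=P_s(Z_j>v)$. Then

$$\frac{d}{ds}P_s(Z>b)=\sum_jE_s\big[(\partial_s\nu_j)(b-Z^{(j)});\ Z^{(j)}\le b\big].\tag{2}$$

For $s\ge 0$ define measures on $[0,\infty)$ by

$$\mu_{j,s}(dz)=\delta_0(dz)+sP(W_j>z)\,dz.$$

Let $\mu_s$ be their convolution, let $\mu_s^{(j)}$ be the convolution with the $j$th factor omitted, and put

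$$g(s)=\sum_j\int_{[0,b]}E(W_j-b+z)_+\,\mu_s^{(j)}(dz).$$

The first lemma concerns fixed weights. Its proof is a finite-population version of the Pollaczek–Khinchine ladder decomposition, and uses a cyclic shift of the kind found in Takács (1967). For ladder points in the case of equal weights, see Dwass (1974).

**Lemma 1.** *Suppose $W_j=w_j\ge0$ are fixed, and let $b,\kappa>0$ be arbitrary. Put $w=\sum_jw_j$, $c=b+\kappa-w$ and*

$$S=\inf\Big\{s>0:\ \sum_j(w_j-V_j/s)_+>b\Big\},$$

*with $\inf\emptyset=\infty$. Then*

$$p\le\int_0^\infty e^{-\kappa s}g(s)\,ds=E[e^{-cS};\,S<\infty],\tag{3}$$

*and equality holds if $\kappa\ge w$.*

**Proof.** For $A\subset\{1,\dots,n\}$ put

$$L_A(t)=\sum_{l\in A}w_l1\{U_l\le t\}-\kappa t,\qquad p_A(\beta)=P\Big(\sup_{[0,1]}L_A>\beta\Big).$$

Then $p_A(\beta)=1$ for $\beta<0$, and $p_\emptyset(\beta)=0$ for $\beta\ge0$. We claim that for $\beta\ge0$,

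$$p_A(\beta)\le\frac1\kappa\sum_{j\in A}\int_0^{w_j}p_{A\setminus\{j\}}(\beta-z)\,dz,\tag{4}$$

with equality if $\kappa\ge w$.

The process $L_A$ can become positive only by a jump. Let $H_j$ be the event that it first does so at time $\tau=U_j$. The variables $U_l'=U_l-\tau \pmod 1$, $l\in A\setminus\{j\}$, are independent and uniform, and are independent of $\tau$. Let $\tilde L$ be the process $L_{A\setminus\{j\}}$ formed from them, and put $R(r)=\tilde L(1-r)-\tilde L(1)$. Almost surely,

$$\begin{aligned}
L_A(\tau-r)&=R(r)-R(\tau), &&0<r\le\tau,\\
L_A(\tau+t)&=w_j-R(\tau)+\tilde L(t), &&0\le t\le1-\tau.
\end{aligned}$$

Thus $H_j$ occurs exactly when $R(\tau)<w_j$ and $\tau$ is a record time of $R$, meaning that $R(r)\le R(\tau)$ for all $r\le\tau$. The record property also says that $\tilde L(t)\le\tilde L(1-\tau)$ for $t\ge1-\tau$. Consequently, on $H_j$,

$$\sup_{[0,1]}L_A=w_j-R(\tau)+\sup_{[0,1]}\tilde L.$$

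The path $R$ starts at 0, rises with slope $\kappa$ between jumps, and jumps only downward. It therefore carries Lebesgue measure on its record times to $1/\kappa$ times Lebesgue measure on $[0,\sup R]$. Integrating over $\tau$ with $\tilde L$ fixed gives

$$P\big(H_j,\ \sup L_A>\beta\big)=\frac1\kappa\,E\int_0^{\min(w_j,\,\sup R)}1\{\sup\tilde L>\beta-w_j+y\}\,dy.$$

Replacing the upper limit by $w_j$ and summing over $j$ proves (4). If $\kappa\ge w$, then $\sup R\ge R(1)\ge w_j$, and the replacement changes nothing.

Now iterate (4), starting from the full set and $\beta=b$, until the argument becomes negative. Group the resulting terms by the last index $j$ and the set $B$ of earlier indices, which can occur in $|B|!$ orders. With $z_B=\sum_{l\in B}z_l$, this gives

$$p\le\sum_j\sum_{B\not\ni j}\frac{|B|!}{\kappa^{|B|+1}}\int_{\prod_{l\in B}[0,w_l]}(w_j-b+z_B)_+\,1\{z_B\le b\}\,dz.$$

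Since $k!/\kappa^{k+1}=\int_0^\infty s^ke^{-\kappa s}ds$, the right side is the integral in (3). Every step is an equality if $\kappa\ge w$.

Finally, $Z_j=(w_j-V_j/s)_+$ has law $e^{-s(w_j-z)}\mu_{j,s}(dz)$, and its tail at $v\ge0$ is $1-e^{-s(w_j-v)_+}$. We have $S>0$ almost surely and $P(S<s)=P(Z>b)$, so (2) gives

$$\frac{d}{ds}P(S<s)=e^{-s(w-b)}g(s).\tag{5}$$

Multiplying by $e^{-cs}$ and integrating proves the identity in (3). ∎

For fixed weights it follows that $p\le Ee^{-c\min(S,1)}$. When $c\ge0$ this is a consequence of Lemma 1, and when $c<0$ the right side is at least 1. By (5) and the formula for the law of $Z_j$ at $s=1$, this inequality reads

$$p\le\int_0^1e^{-\kappa t}g(t)\,dt+e^{-b-\kappa}\int_{[0,b]}e^z\,\mu_1(dz).\tag{6}$$

Each term on the right is an integral of a product of nonnegative factors, with one factor for each weight. Conditioning on the weights and using their independence, we conclude that (6) holds for random weights too.

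We now change measure. For $0\le t\le1$, let $Z_1,\dots,Z_n$ be independent under $P_t$, with laws $e^z\mu_{j,t}(dz)/(1+a_jt)$. For $v\ge0$ put

$$\nu_j(v)=P_t(Z_j>v)=\frac{t\,E(e^{W_j}-e^v)_+}{1+a_jt},\qquad h_j(v)=\frac{t\,e^vE(W_j-v)_+}{1+a_jt},$$

and let $\Theta(t)=P_t(Z>b)$. The last term of (6) equals $M(1)(1-\Theta(1))$, and for $0<t\le 1$,

$$e^{-\kappa t}g(t)=\frac{M(t)}{t}\sum_jE_t\big[h_j(b-Z^{(j)});\ Z^{(j)}\le b\big].\tag{7}$$

Let $\eta(\nu)=-(1-\nu)\log(1-\nu)$, and note that $\eta(\nu)\le\nu$.

**Lemma 2.** *For $0<t\le1$ and $v\ge0$, we have $h_j(v)\le\eta(\nu_j(v))$.*

**Proof.** Write $\nu=\nu_j(v)$ and $\alpha=te^vP(W_j>v)/(1+a_jt)$. If $\alpha=0$, both sides vanish. Otherwise Jensen's inequality gives

$$h_j(v)=\alpha E[W_j-v\mid W_j>v]\le\alpha\log E[e^{W_j-v}\mid W_j>v]=\alpha\log(1+\nu/\alpha).$$

The last expression increases with $\alpha$. Moreover,

$$\alpha+\nu=\frac{t\,E[e^{W_j};W_j>v]}{1+a_jt}\le\frac{t(1+a_j)}{1+a_jt}\le1.$$

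Replacing $\alpha$ by $1-\nu$ gives the result. ∎

Put

$$\gamma_j(t)=\frac{a_j}{1+a_jt},\qquad T_t=\sum_j\gamma_j(t)V_j,$$

so that $ET_t=K'(t)$. Since

$$\frac1t=\frac1{t(1+a_jt)}+\gamma_j(t)\qquad\text{and}\qquad\partial_t\nu_j=\frac{\nu_j}{t(1+a_jt)},$$

Lemma 2 yields

$$h_j/t\le\partial_t\nu_j+\gamma_j(t)\,\eta(\nu_j).\tag{8}$$

The first term on the right is handled by (2). For the second, fix $t$ and realize $Z_j$ as the nonincreasing function of $V_j$ for which

$$\{Z_j>v\}=\{1-e^{-V_j}<\nu_j(v)\},\qquad v\ge0.$$

As $E[1-V_j;V_j<y]=ye^{-y}$, the expectation $E[1-V_j;Z_j>v]$ equals $\eta(\nu_j(v))$ for $v\ge0$. It equals 0 for $v<0$. Conditioning on $Z^{(j)}$ therefore gives

$$E\big[\eta(\nu_j(b-Z^{(j)}));\ Z^{(j)}\le b\big]=E[1-V_j;\ Z>b].$$

Substitute (8) into (7), and use $M'=(K'-\kappa)M$. The result is

$$\begin{aligned}
e^{-\kappa t}g(t)&\le M(t)\big\{\Theta'(t)+E[K'(t)-T_t;\ Z>b]\big\}\\
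&=(M\Theta)'(t)+M(t)\,E[\kappa-T_t;\ Z>b]\\
&\le(M\Theta)'(t)+M(t)\,E(\kappa-T_t)_+ .
\end{aligned}$$

Since $\Theta(0)=0$, inequality (6) now gives

$$p\le M(1)+\int_0^1M(t)\,E(\kappa-T_t)_+\,dt.\tag{9}$$

To estimate (9), write $M(t)=M(t_0)e^{-u(t)}$. The function $u$ is strictly convex, with $u(t_0)=u'(t_0)=0$. Define

$$\omega(t)=\operatorname{sgn}(t-t_0)\sqrt{2u(t)},\qquad \Psi(x)=E(x-N)_+=x\Phi(x)+\varphi(x),$$

where $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$. All that is still needed is the following comparison with the normal law.

**Lemma 3.** *The function $\omega$ is smooth on $[0,1]$, with $\omega'>0$, and*

$$E(\kappa-T_t)_+\le\omega'(t)\,\Psi(\omega(t)),\qquad0\le t\le1.$$

Indeed, $\omega(1)\ge0$ and $\Psi(x)\ge x$, so

$$\frac{M(1)}{M(t_0)}=\int_{\omega(1)}^\infty xe^{-x^2/2}dx\le\int_{\omega(1)}^\infty\Psi(x)e^{-x^2/2}dx.$$

Apply Lemma 3 to the integral in (9) and substitute $x=\omega(t)$. With $N'$ an independent copy of $N$, we obtain

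$$\frac{p}{M(t_0)}\le\int_{-\infty}^\infty\Psi(x)e^{-x^2/2}dx=\sqrt{2\pi}\,E(N'-N)_+=\sqrt2,$$

which is (1).

**Proof of Lemma 3.** The change of variable $\omega$ is the one used by Lugannani and Rice (1980) for saddlepoint approximations. Harremoës (2016) gives inequalities in terms of it for gamma tail probabilities. Our argument rests on the fact that $\omega$ extends to an analytic map of the upper half-plane $\mathbb H$ into itself.

Extend $u$ to the slit plane $\mathbb C\setminus(-\infty,-1/\max_ja_j]$ using principal logarithms. With $\xi=z-t_0$ and $\gamma_j=\gamma_j(t_0)$,

$$u(z)=\sum_j\big[\gamma_j\xi-\log(1+\gamma_j\xi)\big]=\tfrac12\xi^2q(\xi),\qquad q(\xi)=2\sum_j\int_0^{\gamma_j}\frac{r\,dr}{1+r\xi}.$$

On the real part of the domain, $q>0$. If $\arg\xi=\vartheta\in(0,\pi)$, each integrand has argument in $(-\vartheta,0)$, and hence so does $q(\xi)$. By conjugate symmetry, $q$ omits $(-\infty,0]$. Thus $\omega(z)=\xi\sqrt{q(\xi)}$ is analytic in the slit plane. It maps $\mathbb H$ into $\mathbb H$, because $\arg\omega\in(\vartheta/2,\vartheta)$. The relations $\omega\omega'=u'$ and $\omega'(t_0)=\sqrt{q(0)}$ show that $\omega'>0$ on $[0,1]$.

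By continuity we may fix $t\ne t_0$. Write $x=\omega(t)$. The function $G(z)=1/(x-\omega(z))$ also maps $\mathbb H$ into $\mathbb H$. By the Herglotz representation (Donoghue, 1974), there are a constant $d\ge0$ and a positive measure $\rho$ such that

$$\operatorname{Im}G(z)=d\operatorname{Im}z+\int_{\mathbb R}\operatorname{Im}\frac1{r-z}\,\rho(dr),\qquad \rho(\{t\})=\lim_{\epsilon\downarrow0}\epsilon\operatorname{Im}G(t+i\epsilon)=\frac1{\omega'(t)}.$$

Keeping only the atom at $t$ gives a form of Julia's lemma:

$$\operatorname{Im}\frac1{t-z}\le\omega'(t)\operatorname{Im}\frac1{x-\omega(z)},\qquad z\in\mathbb H.\tag{10}$$

Next, the integral $(2\pi i)^{-1}\int e^{\theta y}\theta^{-2}d\theta$, taken upward along a vertical line, equals $y_+$ if the line lies to the right of 0. It equals $y_+-y$ if the line lies to the left. For $\operatorname{Re}z=t_0$ we have

$$Ee^{(z-t)(\kappa-T_t)}=e^{\kappa(z-t)}\prod_j\frac{1+a_jt}{1+a_jz}=e^{u(z)-u(t)}.$$

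Also $E(\kappa-T_t)=u'(t)=x\omega'(t)$, which has the sign of $t-t_0$. Fubini's theorem and conjugate symmetry therefore give, for either sign of $t-t_0$,

$$E(\kappa-T_t)_+=\omega'(t)\,x_++\frac{e^{-x^2/2}}{\pi}\operatorname{Im}\int_{t_0}^{t_0+i\infty}\frac{e^{u(z)}}{(z-t)^2}\,dz.\tag{11}$$

We move the contour to the path of steepest descent. For $\beta>0$,

$$\operatorname{Im}u(\alpha+i\beta)=\kappa\beta-\sum_j\arg\big(1+a_j(\alpha+i\beta)\big).$$

Its derivative in $\alpha$ is $\operatorname{Im}u'>0$, and it increases from $\kappa\beta-n\pi$ to $\kappa\beta$ as $\alpha$ runs over $\mathbb R$. At $\alpha=t_0$ it equals $\sum_j[\gamma_j\beta-\arctan(\gamma_j\beta)]>0$. So for $0<\beta<n\pi/\kappa$ it has a unique zero $\alpha(\beta)<t_0$, and these zeros form a smooth curve $\Gamma\subset\mathbb H$.

As $\beta\downarrow0$ we have $\alpha(\beta)\to t_0$, because $\operatorname{Im}u(\alpha+i\beta)\sim\beta u'(\alpha)<0$ for each fixed $\alpha$ slightly below $t_0$. As $\beta\uparrow n\pi/\kappa$ we have $\alpha(\beta)\to-\infty$, because $\operatorname{Im}u(\alpha+in\pi/\kappa)>0$ for every $\alpha$. Along $\Gamma$ the function $u$ is real and $u'\ne0$, so $u$ decreases from 0 to $-\infty$. We may thus parametrize $\Gamma$ by $z(y)$, $y>0$, where

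$$u(z(y))=-y^2/2,\qquad\omega(z(y))=iy.$$

The integrand in (11) is analytic in $\mathbb H$ and near $t_0$. It is $O(|z|^{-2})$ as $z\to\infty$ with $\operatorname{Re}z\le t_0$. Cauchy's theorem lets us integrate along $\Gamma$ instead. Integrating by parts and then applying (10), we get

$$\operatorname{Im}\int_\Gamma\frac{e^{u(z)}}{(z-t)^2}\,dz=\int_0^\infty ye^{-y^2/2}\operatorname{Im}\frac1{t-z(y)}\,dy\le\omega'(t)\int_0^\infty\frac{y^2e^{-y^2/2}}{x^2+y^2}\,dy.$$

The boundary term at $y=0$ vanishes because $1/(t-t_0)$ is real. Finally, a standard normal integral gives

$$\frac{e^{-x^2/2}}\pi\int_0^\infty\frac{y^2e^{-y^2/2}}{x^2+y^2}\,dy=\varphi(x)-|x|\Phi(-|x|)=\Psi(x)-x_+.$$

Substitution into (11) proves Lemma 3, and with it Theorem 2. ∎

**Proof of Theorem 1.** Take $U_j=F(X_j)$, $W_j=w_j$, $J=[0,1]$ and $f(t)=\zeta+t\sum_jw_j$. Almost surely $D^+=\max_t[Y(t)-t\sum_jw_j]$, so Theorem 2 gives the bound. Replacing each $U_j$ by $1-U_j$ shows that $D^-$ has the same distribution as $D^+$.

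For sharpness, fix an integer $k\ge1$ and a number $v>0$. Take $k$ weights equal to 1 and $m$ weights equal to $\epsilon=\sqrt{v/m}$, and let $\zeta=k$. We shall let $m\to\infty$, then $v\to0$, and then $k\to\infty$.

Lemma 1 applies with equality, with $\kappa=\sum_jw_j$ and $b=c=k$. Hence

$$P(D^+>k)=Ee^{-kS}=\int_0^\infty ke^{-ks}P(S<s)\,ds.$$

Using $(1-V_j/s)_+\ge1-V_j/s$ for the large weights, we have

$$P(S<s)\ge P\Big\{V_1+\dots+V_k<s\sum_{j>k}(\epsilon-V_j/s)_+\Big\}.$$

The sum over $j>k$ has mean $m[\epsilon-(1-e^{-s\epsilon})/s]$, which tends to $vs/2$. Its variance is at most $\epsilon$ times its mean. So the last probability tends to $P(V_1+\dots+V_k<vs^2/2)$. As $v\to0$, this limit is asymptotic to $(vs^2/2)^k/k!$. Two applications of Fatou's lemma give

$$\liminf_{v\to0}\,\liminf_{m\to\infty}\,v^{-k}P(D^+>k)\ge\int_0^\infty ke^{-ks}\frac{s^{2k}}{2^kk!}\,ds=\frac{(2k)!}{2^k\,k!\,k^{2k}}.\tag{12}$$

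To estimate the exponent, use the single value $\lambda=k/v$ for every $t$, and apply $\log(1+y)\le y$ to the small weights. This gives

$$e^{-I(k)}\le\max_{0\le t\le1}\,(t+e^{-\lambda})^k\exp\big\{-\lambda kt+mt(e^{\lambda\epsilon}-1-\lambda\epsilon)\big\}.$$

As $m\to\infty$, the expression in braces tends to $-k^2t/(2v)$ uniformly in $t$. Maximizing the limit over the larger range $t\ge-e^{-\lambda}$, we find

$$\limsup_{m\to\infty}e^{-I(k)}\le\Big(\frac{2v}{ek}\Big)^k\exp\Big(\frac{k^2}{2v}e^{-k/v}\Big).\tag{13}$$

The last factor tends to 1 as $v\to0$. By (12) and (13), any constant that can replace $\sqrt2$ in Theorem 1 is at least

$$\frac{(2k)!\,e^k}{k!\,(4k)^k}.\tag{14}$$

By Stirling's formula this tends to $\sqrt2$ as $k\to\infty$. ∎

## 3. Concluding remarks

(i) The exponent is exact for every choice of weights. If each weight is repeated $m$ times and $\zeta$ is replaced by $m\zeta$, the exponent becomes $mI(\zeta)$. Cramér's theorem at each fixed $t$, together with Theorem 1, then gives $m^{-1}\log P(D^+\ge m\zeta)\to-I(\zeta)$.

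(ii) For $w_j=1/n$ our exponent is the one in Hu (1985). Let $\psi(\theta)=-\theta-\log(1-\theta)$, and for $d>0$ put $\theta_1=1-d/(e^d-1)$ and $\theta_2=\theta_1-d$. A direct computation gives

$$\max_t\,[\log(1-t+te^d)-dt]=\psi(\theta_1)=\psi(\theta_2).$$

By the minimax theorem, $I(\zeta)=n\sup_{d>0}[(\theta_1-\theta_2)\zeta-\psi(\theta_1)]$. The case $k=1$ of (14) shows that a single exceptional weight already forces the constant up from 1 to at least $e/2\approx1.359$.

(iii) Any estimate of the pointwise Chernoff bound can be inserted into Theorem 2. For fixed weights, Hoeffding's estimate gives

$$P(D^\pm\ge\zeta)\le\sqrt2\exp\Big(-2\zeta^2\Big/\sum_jw_j^2\Big).$$

Bernstein's estimate gives a local bound with no term for the expected supremum:

$$P\Big\{\sup_{t\in J}\sum_jw_j(1\{U_j\le t\}-t)\ge\zeta\Big\}\le\sqrt2\exp\Big(-\frac{\zeta^2}{2\sigma_J^2+\frac23\zeta\max_jw_j}\Big),$$

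where $\sigma_J^2=\max_{t\in J}t(1-t)\sum_jw_j^2$. We do not claim that $\sqrt2$ is the best constant for these smaller exponents.

(iv) With $f(t)=b+\kappa t$, Theorem 2 is a Lundberg inequality for a finite insurance portfolio. Policy $j$ produces a claim $W_j$, possibly zero, at a uniform time, $b$ is the initial capital, and $\kappa$ is the premium rate. For related finite-population models, Honnappa (2017) proves a large deviation principle, and Delsing and Mandjes (2020) prove a Lundberg inequality when the times between claims are exponential.

(v) No constant works for weights of both signs. With $n$ weights equal to $1$ and $n$ equal to $-1$, we have $P(D^+\ge n)=1/\binom{2n}{n}$ and $e^{-I(n)}=4^{-n}$. Their ratio is asymptotic to $\sqrt{\pi n}$.

Nor can convexity of the boundary be dropped. Take unit weights, $y>0$, and $f(t)=nt+y\sqrt{nt}$ on $[y^2/n,1]$. By Bernstein's estimate, every pointwise Chernoff bound is at most $e^{-3y^2/8}$. Yet for each $y$ the crossing probability tends to 1 as $n\to\infty$, by Donsker's theorem and the law of the iterated logarithm at zero.

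(vi) For fixed weights, Lemma 1 with $b=c=\zeta$ says that $P(D^+>\zeta)=P(S<V_0/\zeta)$. Writing the sum of positive parts in the definition of $S$ as a maximum over subsets, we obtain the exact representation

$$D^+\ \overset{d}{=}\ \max_{A\subset\{1,\dots,n\}}\frac{V_0\sum_{j\in A}w_j}{V_0+\sum_{j\in A}V_j}.$$

For a weighted sample, this takes the place of the representation of uniform order statistics by exponential variables.
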